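\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\numberwithin{equation}{section}

\begin{document}

\centerline{\Large Moments of polling systems with retrials and glue periods:}
\centerline{\Large a proof by counting groups of customers}
\vspace{0.5cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a gated polling system with retrials and glue periods, with Poisson
arrivals and load below one, in steady state. For exponential glue periods,
Abidini, Boxma, Kim, Kim and Resing gave an iterative algorithm for the station
size moments and proved that it converges monotonically. We prove their theorem
by one counting argument. A binomial moment is an expected total lifetime of
groups of customers, and the $n$th iterate is the contribution of the groups
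whose line of descent has length at most $n$. The proof needs no differential
equation and no uniqueness argument, and it remains valid for infinite moments.

If service and switchover times have finite $k$th moments, we also show that
the moments of order $k$ are finite and that the convergence is geometric. For
general glue periods with finite mean, we include a short derivation of the
known pseudo conservation law.
\end{abstract}

\section{Introduction}

This paper concerns the computation of moments in a single server queue with
several customer types. We have two aims: (i) to give a short proof that a known
algorithm for these moments is correct, and (ii) to explain what its iterates
mean. We first describe the model and the earlier work on it.

In a polling system one server attends a number of stations in turn. In the
variant studied here, a customer can secure service only during a \emph{glue
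period}, a window just before the server's visit to its station. A customer who
misses the window enters an orbit and keeps retrying. The model comes from
optical switching, where the orbit represents a fiber delay loop.

Boxma and Resing \cite{BR} introduced the model with constant glue periods, and
Abidini, Boxma and Resing \cite{ABR} analyzed it for $N$ stations. Still for
constant glue periods, heavy traffic limits were found in \cite{ADR} and the
waiting time distribution in \cite{KK}. Random glue periods were treated by
Abidini, Boxma, Kim, Kim and Resing \cite{ABKKR}. Their main theorem for
exponential glue periods \cite[Theorem 3]{ABKKR} states that a certain iteration
increases to the station size moments of any given order. For general glue
periods they obtained a pseudo conservation law.

The only earlier proof of the convergence theorem known to us is the original
one, which has three stages. A partial differential equation is derived for a
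time-dependent generating function and integrated over time. The result is
expanded into a linear system for the moments. Finally, the limit of the
iteration is identified by contradiction, using affine combinations of two
solutions of that system. Finiteness of the moments is used tacitly.

In the present paper a single count replaces these stages. We follow groups of
$k$ customers, assign to each a finite \emph{depth}, and observe that the $n$th
iterate accounts for exactly the groups of depth at most $n$. The theorem is
then an instance of monotone convergence.

The ingredients have precedents. Regarding the arrivals during a service as
children of the customer served is classical; see Fuhrmann and Cooper \cite{FC},
Resing \cite{Resing}, and, for this model, \cite{ABR,ADR}. Closest in spirit is
the descendant set method of Konheim, Levy and Srinivasan \cite{KLS}, which
computes moments of ordinary polling systems by adding contributions from past
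cycles. Computing a $k$th moment by following $k$ lines of descent is the idea
of the many-to-few lemma; see Harris and Roberts \cite{HR}. We use no result from
these papers. Our contribution is the identification of the iterates of
\cite{ABKKR} through depth, and the proof that it gives.

The paper proceeds as follows. Section \ref{sec:model} fixes the model. The main
theorem and its complete proof are in Subsection \ref{sec:main}. The rest of
Section \ref{sec:exp} contains complements on finiteness and on arbitrary time
points. Section \ref{sec:gen} treats the pseudo conservation law, and Section
\ref{sec:further} mentions two questions.

\section{The model}\label{sec:model}

One server visits stations $1,\dots,N$ cyclically; indices are read modulo $N$.
At station $i$ it spends a glue period $G_i$, then a visit period, and then a
switchover time $S_i$. Type-$i$ customers arrive in a Poisson stream of rate
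$\lambda_i>0$ and have service times $B_i$ with mean $b_i>0$. A type-$i$ customer
who arrives or retries during a glue period of station $i$ becomes \emph{glued}.
Any other type-$i$ arrival joins orbit $i$, where each customer retries at rate
$\nu_i>0$. A visit consists of the services of the glued customers, in an order
fixed at its start without knowledge of their service times.

The arrival streams, retrial clocks, service times, glue periods and switchover
times are mutually independent. We assume $0<\E[G_i]<\infty$, $\E[S_i]<\infty$
and $\rho=\sum_i\rho_i<1$, where $\rho_i=\lambda_ib_i$. Write
$T=\sum_i(G_i+S_i)$ for the idle time in a cycle. Write $q_i=\E[e^{-\nu_iG_i}]<1$
for the probability that a customer in orbit $i$ fails to retry in a glue period
of station $i$.

As in \cite{ABKKR}, the system is in steady state: the cycles form a stationary
sequence extending into the infinite past. We use the standard consequences of
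$\rho<1$. Almost surely, infinitely many past cycles started with an empty
system; the mean orbit sizes at the start of each period are finite; and a visit
to station $i$ has mean length $\rho_i\E[C]$, where
\begin{equation}\label{eq:C}
\E[C]=\E[T]/(1-\rho)
\end{equation}
is the mean cycle length.\footnote{These facts are taken for granted in
\cite{ABKKR}; here is a verification. The orbit vector $\bm x$ at the start of a
cycle is a Markov chain that can reach $\bm 0$ in one step from every state. Put
$U(\bm x)=\sum_jb_jx_j$. The expected total visit time $v(\bm x)$ in the next
cycle is finite and at least $(1-\max_jq_j)U(\bm x)$, and the drift of $U$ is
$\rho\E[T]-(1-\rho)v(\bm x)$. By Foster's criterion \cite[Chapter 14]{MT}, a
drift bound $c-\varepsilon U$ with $\varepsilon>0$ makes $\bm 0$ positive
recurrent and gives $U$ a finite stationary mean. As
$(1-\rho)v\le\rho\E[T]+U$, also $\E[C]<\infty$. Equating mean arrivals and
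departures per cycle gives the mean visit lengths and \eqref{eq:C}.}

Our only tool is the compensation formula \cite[Chapter II]{Bremaud}. Suppose
that an exponential clock of rate $c$ runs during a period $I$ of the server,
and that $H(t)$ is determined by the history before $t$ (predictable). If $H$ is
nonnegative or $\E\int_I|H|\,dt<\infty$, then
\begin{equation}\label{eq:rate}
\E\Big[\sum_{t\in I:\ \text{the clock rings at }t}H(t)\Big]
=c\,\E\Big[\int_IH(t)\,dt\Big].
\end{equation}
The clock may be the one that ends $I$.

For $\bm l\in\mathbb Z_+^N$ we write $|\bm l|=\sum_jl_j$, $\bm l!=\prod_jl_j!$
and $\bm z^{\bm l}=\prod_jz_j^{l_j}$. The $j$th unit vector is $\bm 1_j$, and
vectors are compared componentwise.

\section{Exponential glue periods: the moment algorithm}\label{sec:exp}

Throughout this section $G_i$ is exponential with rate $\gamma_i$.

\subsection{Station size moments in a glue period}\label{sec:main}

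At time $t$ of a glue period of station $i$, let $M_j(t)$ be the size of orbit
$j$ and $\Upsilon(t)$ the number of glued customers. The scaled moments of
\cite{ABKKR} are the Taylor coefficients at $(\bm 1-,1-)$ of
$\phi_i(\bm z,w)=\E\int_0^{G_i}\bm z^{\bm M(t)}w^{\Upsilon(t)}dt$, that is,
\begin{equation}\label{eq:Phi}
\Phi_i^{(\bm l,m)}=\E\Big[\int_0^{G_i}\binom{\Upsilon(t)}{m}
\prod_{j=1}^N\binom{M_j(t)}{l_j}\,dt\Big].
\end{equation}
Their \emph{order} is $|\bm l|+m$, and $\Phi_i^{(\bm 0,0)}=1/\gamma_i$. We allow
the value $\infty$, put $0\cdot\infty=0$, and read a term with a negative upper
index as zero.

Let $\beta_i(\bm z)$ and $\sigma_i(\bm z)$ be the generating functions of the
numbers of arrivals during $B_i$ and $S_i$. Their formal expansions in
$\bm u=\bm z-\bm 1$ are
\[
\beta_i=\sum_{\bm a}\frac{\bm\lambda^{\bm a}\E[B_i^{|\bm a|}]}{\bm a!}\bm u^{\bm a},
\qquad
\sigma_i=\sum_{\bm a}\frac{\bm\lambda^{\bm a}\E[S_i^{|\bm a|}]}{\bm a!}\bm u^{\bm a}.
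\]
As in \cite{ABKKR}, let $\Gamma_{i,r}^{(\bm a)}$ be the coefficient of
$\bm u^{\bm a}$ in $(\beta_i-1)^r\sigma_i$.

These coefficients count sets of arrivals. Say that a set has \emph{composition}
$\bm a$ if it contains $a_j$ customers of type $j$ for each $j$. Among the
arrivals in an interval of length $t$, the expected number of such sets is
$\bm\lambda^{\bm a}t^{|\bm a|}/\bm a!$. So $\sigma_i$ enumerates the sets of
arrivals during a switchover, and $\beta_i-1$ the nonempty sets of arrivals
during a service. By independence we obtain:
\begin{quote}
$(*)$\quad Fix $r$ services in a visit to station $i$. Then
$\Gamma_{i,r}^{(\bm a)}$ is the expected number of sets of composition $\bm a$
that consist of at least one arrival from each of these services, together with
any number of arrivals from the next switchover.
\end{quote}

The following theorem is \cite[Theorem 3]{ABKKR}, with the summation index
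$\bm l'$ of that paper written as $\bm l-\bm a$.

\begin{thm}\label{thm:main}
Let the glue periods be exponential, let $\rho<1$, and fix $k\ge1$. For
$i=1,\dots,N$ and $|\bm l|+m=k$, put $\Phi_i^{(\bm l,m)}(0)=0$ and, for $n\ge1$,
\begin{equation}\label{eq:iter}
\begin{split}
(\gamma_i+l_i\nu_i)\,\Phi_i^{(\bm l,m)}(n)
={}&\lambda_i\Phi_i^{(\bm l,m-1)}+\sum_{j\ne i}\lambda_j\Phi_i^{(\bm l-\bm 1_j,m)}\\
&+(l_i+1)\nu_i\,\Phi_i^{(\bm l+\bm 1_i,m-1)}(n-1)\\
&+\mathbf 1_{\{m=0\}}\gamma_{i-1}\sum_{\bm a\le\bm l}
\Big(\sum_{r<|\bm a|}\Gamma_{i-1,r}^{(\bm a)}\Phi_{i-1}^{(\bm l-\bm a,r)}
+\Gamma_{i-1,|\bm a|}^{(\bm a)}\Phi_{i-1}^{(\bm l-\bm a,|\bm a|)}(n-1)\Big).
\end{split}
\end{equation}
Then (i) $\Phi_i^{(\bm l,m)}(n)$ is nondecreasing in $n$, and (ii) its limit is
$\Phi_i^{(\bm l,m)}$, whether finite or not.
\end{thm}

\begin{proof}
A set of customers has \emph{shape} $(\bm l,m)$ if $l_j$ of them are in orbit $j$,
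for each $j$, and the other $m$ are glued. A \emph{group} is a set of customers,
possibly empty, together with a maximal time interval within one glue period in
which they are all present and their shape is constant. The group \emph{lives}
during that interval. The integrand of \eqref{eq:Phi} counts the living groups
of shape $(\bm l,m)$. Thus $\Phi_i^{(\bm l,m)}$ is the expected total lifetime of
such groups in a glue period of station $i$.

A group of size $k$ is born in exactly one of three ways. In some cases we give
it a \emph{parent}, which is an earlier group of the same size.
\begin{itemize}
\item[(a)] \emph{Its last member arrives.} It has no parent.
\item[(b)] \emph{One of its members retries and is glued.} Its parent is the
same set just before the retrial.
\item[(c)] \emph{The glue period starts.} The group then consists of a set $A$ of
customers who were in orbit when the previous glue period ended, and a set $D$
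of later arrivals. Let $R$ be the set of customers during whose services members
of $D$ arrived, so that $|R|\le|D|$. If $|R|=|D|$, the parent is the group formed
by $A\cup R$ at the end of the previous glue period. Otherwise there is no
parent.
\end{itemize}
The \emph{depth} of a group is $1$ if it has no parent, and otherwise one more
than the depth of its parent. It is almost surely finite: a line of parents
cannot go back past a glue period that started with an empty system, and only
finitely many groups have been born since the last such period. Both (i) and
(ii) therefore follow by monotone convergence from the following claim.
\begin{quote}
\emph{$\Phi_i^{(\bm l,m)}(n)$ is the expected total lifetime, in a glue period of
station $i$, of the groups of shape $(\bm l,m)$ and depth at most $n$.}
\end{quote}

The claim is trivial for $n=0$; assume it for $n-1$. A group of shape
$(\bm l,m)$ dies when the glue period ends or one of its $l_i$ members in orbit
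$i$ retries. Given the history at its birth, which determines its depth, its mean
lifetime is therefore $1/(\gamma_i+l_i\nu_i)$. It remains to show that the
right-hand side of \eqref{eq:iter} is the expected number of births with shape
$(\bm l,m)$ and depth at most $n$. We apply \eqref{eq:rate} to each kind of
birth.

(a) A type-$i$ arrival creates one such group for each living group of shape
$(\bm l,m-1)$. A type-$j$ arrival, $j\ne i$, creates one for each living group
of shape $(\bm l-\bm 1_j,m)$. This gives the first line of \eqref{eq:iter}.

(b) Each living group of shape $(\bm l+\bm 1_i,m-1)$ and depth at most $n-1$
produces such a group at rate $(l_i+1)\nu_i$. This gives the second line.

(c) Here $m=0$. Let $\bm a$ be the composition of $D$, and let $r=|R|$. At the
end of the previous glue period, $A\cup R$ had shape $(\bm l-\bm a,r)$. The
expected number of groups of this shape at that instant is
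$\gamma_{i-1}\Phi_{i-1}^{(\bm l-\bm a,r)}$. By $(*)$, given the history up to
then, each of them has on average $\Gamma_{i-1,r}^{(\bm a)}$ choices of $D$. If
$r<|\bm a|$, the new group has depth $1$ and is always counted. If $r=|\bm a|$,
it is counted exactly when $A\cup R$ has depth at most $n-1$, and the expected
number of these parents is $\gamma_{i-1}\Phi_{i-1}^{(\bm l-\bm a,r)}(n-1)$. This
gives the third line.
\end{proof}

Letting $n\to\infty$ in \eqref{eq:iter} yields the linear system of
\cite[Proposition 2]{ABKKR}. Since $k=1$ is allowed, the algorithm can start
from $\Phi_i^{(\bm 0,0)}=1/\gamma_i$ alone. Theorems 1 and 2 of \cite{ABKKR} are
thus not needed, but both follow quickly from \eqref{eq:rate}.

\begin{rem}[The differential equation]
Let $|z_j|\le1$ and $|w|\le1$. The process $\bm z^{\bm M(t)}w^{\Upsilon(t)}$ has
mean $\gamma_i\phi_i(\bm z,w)$ at the end of a glue period of station $i$. At the
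start of that period its mean is therefore
$\gamma_{i-1}\phi_{i-1}(\bm z,\beta_{i-1}(\bm z))\sigma_{i-1}(\bm z)$. The
difference is the expected sum of its jumps, so
\begin{multline*}
\gamma_i\phi_i(\bm z,w)-\gamma_{i-1}\phi_{i-1}(\bm z,\beta_{i-1}(\bm z))\sigma_{i-1}(\bm z)\\
=\Big(\lambda_i(w-1)+\sum_{j\ne i}\lambda_j(z_j-1)\Big)\phi_i(\bm z,w)
+\nu_i(w-z_i)\frac{\partial\phi_i}{\partial z_i}(\bm z,w).
\end{multline*}
This is \cite[Theorem 1]{ABKKR}.
\end{rem}

\begin{rem}[First moments]
Balance the mean flow per cycle through station $j$, and then through orbit $j$.
Next, compute the mean change of orbit $j$ between the ends of the glue periods
of stations $i$ and $i+1$. The results are
\begin{gather*}
\gamma_j\Phi_j^{(\bm 0,1)}=\lambda_j\E[C],\qquad
\nu_j\Phi_j^{(\bm 1_j,0)}=\lambda_j(\E[C]-\gamma_j^{-1}),\\
\gamma_{i+1}\Phi_{i+1}^{(\bm 1_j,0)}-\gamma_i\Phi_i^{(\bm 1_j,0)}
=\lambda_j\big(\rho_i\E[C]+\E[S_i]+\gamma_{i+1}^{-1}-\delta_{i+1,j}\E[C]\big),
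\end{gather*}
which is \cite[Theorem 2]{ABKKR}.
\end{rem}

\subsection{Finiteness and speed of convergence}

The next result is a supplement to Theorem \ref{thm:main}. It justifies the
finiteness that is used tacitly in \cite{ABKKR}.

\begin{prop}
In the setting of Theorem \ref{thm:main}, suppose that $\E[B_i^k]$ and
$\E[S_i^k]$ are finite for all $i$. Then the moments of order $k$ are finite, and
the iterates converge geometrically fast.
\end{prop}

\begin{proof}
By induction on $k$ the moments of lower order are finite, and hence so are the
iterates. For $n\ge1$ define a row vector $y_n$ by
\[
y_n(i,\bm l,m)=\bm b^{\bm l}b_i^m(\gamma_i+l_i\nu_i)
\big(\Phi_i^{(\bm l,m)}(n)-\Phi_i^{(\bm l,m)}(n-1)\big),\qquad|\bm l|+m=k.
\]
For $|\bm a|=m$ we have
$\Gamma_{i,m}^{(\bm a)}=b_i^m\,m!\,\bm\lambda^{\bm a}/\bm a!$. So \eqref{eq:iter}
gives $y_{n+1}=y_nP$, where row $(i,\bm l,m)$ of $P$ has the entries
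\[
\frac{l_i\nu_i}{\gamma_i+l_i\nu_i}\ \text{ at }(i,\bm l-\bm 1_i,m+1),\qquad
\frac{\gamma_i}{\gamma_i+l_i\nu_i}\frac{m!}{\bm a!}\prod_j\rho_j^{a_j}
\ \text{ at }(i+1,\bm l+\bm a,0),\quad|\bm a|=m.
\]
The row sum is $(l_i\nu_i+\gamma_i\rho^m)/(\gamma_i+l_i\nu_i)$. It is at most $1$,
and less than $1$ if $m\ge1$. From a state with $m=0$ one can move on to a
station $j$ with $l_j\ge1$, and from there to a state with $m=1$. Hence $P$ is
the transition matrix of a finite chain that is killed almost surely, and
$P^n\to0$ geometrically.
\end{proof}

\subsection{Station size moments at arbitrary times}

The same count gives the formulas of \cite[Theorem 5]{ABKKR}, which turn the
output of the algorithm into time averages. Let $\Psi_{g,i}^{(\bm l,m)}$,
$\Psi_{v,i}^{(\bm l,m)}$ and $\Psi_{s,i}^{(\bm l)}$ be the mean numbers of sets of
shape $(\bm l,m)$ at an arbitrary time in a glue, visit and switchover period of
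station $i$. The customer in service is excluded, and $m=0$ in a switchover. We
write $[\bm u^{\bm a}]$ for the coefficient of $\bm u^{\bm a}$.

\begin{prop}
For exponential glue periods and $\rho<1$ we have
$\Psi_{g,i}^{(\bm l,m)}=\gamma_i\Phi_i^{(\bm l,m)}$ and
\begin{align*}
\E[S_i]\,\Psi_{s,i}^{(\bm l)}
&=\gamma_i\sum_{\bm a\le\bm l}\sum_{r\le|\bm a|}\Phi_i^{(\bm l-\bm a,r)}\,
[\bm u^{\bm a}]\frac{(\beta_i-1)^r(\sigma_i-1)}{\bm\lambda\cdot\bm u},\\
\rho_i\E[C]\,\Psi_{v,i}^{(\bm l,m)}
&=\gamma_i\sum_{\bm a\le\bm l}\sum_{r\le|\bm a|}\Phi_i^{(\bm l-\bm a,r+1+m)}\,
[\bm u^{\bm a}]\frac{(\beta_i-1)^{r+1}}{\bm\lambda\cdot\bm u}.
\end{align*}
\end{prop}

\begin{proof}
The first formula is \eqref{eq:Phi} divided by $\E[G_i]$. In the other two, the
left-hand side is the expected integral of the number of sets over one period.
For a switchover, count as in (c), replacing the factor $\sigma_i$ by
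$\E\int_0^{S_i}e^{t\bm\lambda\cdot\bm u}dt=(\sigma_i-1)/(\bm\lambda\cdot\bm u)$.
For a visit, the service order splits any $r+1+m$ glued customers in exactly one
way into $r$ already served, one in service and $m$ waiting. The first $r$ play
the role of $R$ and contribute $(\beta_i-1)^r$. The service in progress
contributes $(\beta_i-1)/(\bm\lambda\cdot\bm u)$.
\end{proof}

\section{General glue periods: workload and waiting times}\label{sec:gen}

The glue periods now have arbitrary distributions with finite positive means.
The two results below are from \cite[Section 4]{ABKKR}, where they are deduced
with the help of theorems in \cite{BKK} and \cite{Boxma}. We derive them directly
from \eqref{eq:rate}. The methods of this section are not new. The first proof is
a rate conservation argument, as in Miyazawa \cite{Miyazawa}, and the second
adapts the bookkeeping of Boxma and Groenendijk \cite{BG}.

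\subsection{Decomposition of the workload}

Let $V$ be the workload at an arbitrary time, and $V^{I}$ the workload at an
arbitrary time in the idle (glue and switchover) periods. Put
$\psi(s)=\sum_i\lambda_i(1-\E[e^{-sB_i}])$.

\begin{prop}\label{prop:work}
If $\rho<1$, then for $s>0$,
\[
\E[e^{-sV}]=\frac{(1-\rho)s}{s-\psi(s)}\,\E[e^{-sV^I}].
\]
\end{prop}

\begin{proof}
The mean change of $e^{-sV(t)}$ over a cycle is zero. During visits it grows at
rate $se^{-sV(t)}$, and by \eqref{eq:rate} arrivals lower it at mean rate
$\psi(s)e^{-sV(t)}$. The server is idle a fraction $1-\rho$ of the time, so
$s\big(\E[e^{-sV}]-(1-\rho)\E[e^{-sV^I}]\big)=\psi(s)\E[e^{-sV}]$.
\end{proof}

\subsection{The pseudo conservation law}

Let $W_j$ be the time from the arrival of a type-$j$ customer to the start of its
service.

\begin{thm}
If $\rho<1$, then, with values in $[0,\infty]$,
\[
\sum_j\rho_j\E[W_j]
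=\rho\,\frac{\sum_j\lambda_j\E[B_j^2]}{2(1-\rho)}
+\rho\,\frac{\E[T^2]}{2\E[T]}
+\Big(\rho^2+\sum_j\rho_j^2\Big)\frac{\E[C]}2
+\sum_j\frac{\rho_jq_j}{1-q_j}\big(\E[C]-\E[G_j]\big).
\]
\end{thm}

\begin{proof}
Let $K=\frac12\sum_j\lambda_j\E[B_j^2]$, the mean remaining work of the service
in progress. Every arrival has to wait for this work, so both sides are infinite
if $K=\infty$. Assume $K<\infty$. Little's law gives
$\E[V]=\sum_j\rho_j\E[W_j]+K$. The first factor in Proposition \ref{prop:work} is
the Pollaczek--Khinchine transform, whose mean is $K/(1-\rho)$. Hence
\begin{equation}\label{eq:W}
\sum_j\rho_j\E[W_j]=\frac{\rho K}{1-\rho}+\E[V^I].
\end{equation}

Let $d_j<\infty$ be the mean size of orbit $j$ at the start of a visit to station
$j$. These customers, and the type-$j$ customers who arrive before the next glue
period of station $j$, each miss that glue period with probability $q_j$. Thus
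$d_j=q_j\big(d_j+\lambda_j(\E[C]-\E[G_j])\big)$, that is,
\[
d_j=\frac{\lambda_jq_j}{1-q_j}\big(\E[C]-\E[G_j]\big).
\]

Consider a cycle that begins with a visit to station $j$, and add up the idle
time of the server in this cycle that each type-$j$ customer witnesses. No
type-$j$ customer leaves after the initial visit, and the lengths of future idle
periods are independent of the past. The initial orbit therefore contributes
$d_j\E[T]$ on average, and the arrivals during idle time contribute
$\lambda_j\E[T^2]/2$. The arrivals during the visit to station $i$ contribute
$\lambda_j\rho_i\E[C]\,t_{ij}$, where $t_{ij}$ is the mean idle time from that
visit to the next visit to station $j$. Each of these customers carries mean work
$b_j$, so
\[
\E[T]\,\E[V^I]=\E[T]\sum_jb_jd_j+\rho\,\frac{\E[T^2]}2
+\E[C]\sum_{i,j}\rho_i\rho_jt_{ij}.
\]
Since $t_{jj}=\E[T]$ and $t_{ij}+t_{ji}=\E[T]$ for $i\ne j$, the double sum equals
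$\frac12\E[T](\rho^2+\sum_j\rho_j^2)$. Substituting in \eqref{eq:W} finishes the
proof.
\end{proof}

\section{Questions for further research}\label{sec:further}

We have shown that, for exponential glue periods and $\rho<1$, the moment
algorithm of \cite{ABKKR} sorts groups of customers by depth. Its error after
$n$ steps is exactly the expected total lifetime of the groups of depth greater
than $n$. It would be useful to turn this into an explicit stopping rule in terms
of $\rho$, $k$ and the ratios $\nu_i/\gamma_i$. Another question is whether
groups with one tagged member lead to an equally short treatment of the higher
moments of the waiting times.

\begin{thebibliography}{99}

\bibitem{ABKKR} M.A. Abidini, O. Boxma, B. Kim, J. Kim and J. Resing.
Performance analysis of polling systems with retrials and glue periods.
arXiv:1610.05960, 2016.

\bibitem{ABR} M.A. Abidini, O. Boxma and J. Resing.
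Analysis and optimization of vacation and polling models with retrials.
arXiv:1501.05563, 2015.

\bibitem{ADR} M.A. Abidini, J.-P. Dorsman and J. Resing.
Heavy traffic analysis of a polling model with retrials and glue periods.
\emph{Stochastic Models} 34, 464--503; arXiv:1707.03876.

\bibitem{Boxma} O.J. Boxma.
Workloads and waiting times in single-server systems with multiple customer
classes. \emph{Queueing Systems} 5 (1989), 185--214.

\bibitem{BG} O.J. Boxma and W.P. Groenendijk.
Pseudo-conservation laws in cyclic-service systems.
\emph{Journal of Applied Probability} 24 (1987), 949--964.

\bibitem{BKK} O.J. Boxma, O. Kella and K.M. Kosi\'nski.
Queue lengths and workloads in polling systems.
\emph{Operations Research Letters} 39 (2011), 401--405.

\bibitem{BR} O. Boxma and J. Resing.
Vacation and polling models with retrials.
In \emph{Computer Performance Engineering}, Springer, 2014.

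\bibitem{Bremaud} P. Br\'emaud.
\emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\bibitem{FC} S.W. Fuhrmann and R.B. Cooper.
Stochastic decompositions in the $M/G/1$ queue with generalized vacations.
\emph{Operations Research} 33 (1985), 1117--1129.

\bibitem{HR} S.C. Harris and M.I. Roberts.
The many-to-few lemma and multiple spines.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 53
(2017), 226--242.

\bibitem{KK} B. Kim and J. Kim.
Analysis of the waiting time distribution for polling systems with retrials and
glue periods. \emph{Annals of Operations Research} 277 (2019), 197--212.

\bibitem{KLS} A.G. Konheim, H. Levy and M.M. Srinivasan.
Descendant set: an efficient approach for the analysis of polling systems.
\emph{IEEE Transactions on Communications} 42 (1994), 1245--1253.

\bibitem{MT} S.P. Meyn and R.L. Tweedie.
\emph{Markov Chains and Stochastic Stability}. Springer, 1993.

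\bibitem{Miyazawa} M. Miyazawa.
Decomposition formulas for single server queues with vacations: a unified
approach by the rate conservation law.
\emph{Stochastic Models} 10 (1994), 389--413.

\bibitem{Resing} J.A.C. Resing.
Polling systems and multitype branching processes.
\emph{Queueing Systems} 13 (1993), 409--426.

\end{thebibliography}

\end{document}
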